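# The False Alarm Rate of Resampling Drift Detection with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

The resampling detector of Harel et al. (2014) applies a permutation test of level $\delta$ to each new window of a stream. After an alarm, it trains on the window that raised the alarm. We ask how often such a detector fires on a stream that never changes. The answer depends on whether the learner is sensitive to the order of its examples. For general learners, the worst-case rate has order $\sqrt\delta$, and stochastic gradient descent on one-dimensional least squares attains it. For symmetric learners, the rate is at most $(2+o(1))\delta$, uniformly over distributions and window sizes. The constant 2 is optimal among symmetric permutation tests. To first order, the entire excess comes from the first test after each alarm. The proof derives global hypercontractivity from the validity of a permutation test.

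## 1. Introduction

A drift detector is meant to run indefinitely, so it must decide what to train on after an alarm. The natural choice is the data that raised the alarm, which is the only available sample of the new concept. The PERM detector of Harel et al. (2014) makes this choice. It compares a learner's loss on the newest window with its losses on shuffled train-test splits. A window that passes joins the training set, and a window that fails replaces it.

Suppose that the stream is stationary. A permutation test with a fixed starting point has level $\delta$, so one expects a false alarm about once in $1/\delta$ windows. After the first alarm, however, every training set begins with a window that was selected for being unusual. The examples are no longer exchangeable, and each false alarm may help cause the next. This work determines *how large the long-run false alarm rate can become*.

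As an example, suppose that a fraction $q$ of the windows contain a rare example with a noisy label. An online learner with decreasing step sizes overfits such an example if it comes first, and then does badly on a rare example with the opposite label. A shuffled split has rare examples at both ends with probability about $q^2$, so the coincidence is significant when $q$ is of order $\sqrt\delta$. But the restart supplies the first rare example automatically, and alarms occur at a rate of order $q$.

Our main contribution is a dichotomy. The square-root inflation does occur, and nothing worse is possible. If the learner ignores the order of its examples, a false alarm can cause one immediate repetition, which we call an *echo*, and the remaining alarms have rate at most $(1+o(1))\delta$.

### 1.1. Related Work

The guarantees of Harel et al. (2014) concern one test, or one series of lookahead tests, with a fixed training segment. For symmetric statistics and a fixed starting point, successive randomized permutation p-values are independent. This idea comes from online exchangeability testing (Vovk et al., 2003), and we use it in Section B.1. It controls the time to the first alarm only.

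Classical analyses of repeated monitoring restart afresh, which makes the cycles independent (Pollak & Tartakovsky, 2009). Ramdas (2026) studies criteria for repeated alarms that hold at stopping times. Permutation validity conditions on the pooled sample rather than on the past, and does not supply such criteria. Gafni et al. (2026) handle random restarts by summing over all deterministic starting points. Theorem 3 uses the same device.

Lombard & Hawkins (2019) discuss how self-starting charts depend on their first readings. In our problem, the previous alarm selects those readings. Other drift detectors also keep the data behind an alarm (Gama et al., 2004; Bifet & Gavaldà, 2007). We know of no earlier analysis of the worst-case effect of this selection on a fixed-level permutation test.

Our main tool is global hypercontractivity, due to Keevash et al. (2024) and sharpened by Keller et al. (2023). Lemma 8 is a version of their inequality, proved here to fix the constants. The new steps are to derive its hypothesis from permutation validity and to apply it to restarts.

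## 2. Detection Scheme

The examples $z_1,z_2,\dots\in\mathcal Z$ are i.i.d. They are grouped into consecutive windows $W_1,W_2,\dots$ of size $m$. Fix $\delta\in(0,1)$.

**Definition 1** (Level-$\delta$ test). *A test is a sequence of measurable functions $\varphi_\ell:\mathcal Z^{(\ell+1)m}\to[0,1]$, $\ell\ge1$. The value of $\varphi_\ell$ is the probability of an alarm, given $\ell$ training windows followed by one test window. The test has level $\delta$ if, for every input, the average of $\varphi_\ell$ over all permutations of its arguments is at most $\delta$. It is symmetric if $\varphi_\ell$ is invariant under permutations of its first $\ell m$ arguments.*

This covers the permutation test of any two-sample statistic. PERM trains a learner on the training windows and computes its average test loss $\hat R_{ord}$. It repeats this on $P\ge1/\delta-1$ independent uniform permutations of the pooled examples, obtaining $\hat R_1,\dots,\hat R_P$. It raises an alarm when

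$$\frac{1+\#\{i:\hat R_{ord}-\hat R_i\le\Delta\}}{P+1}\le\delta .$$

For a uniformly permuted input, the $P+1$ losses are exchangeable. Hence PERM has level $\delta$ for every $\Delta\ge0$. It is symmetric whenever the learner is symmetric, meaning that the distribution of its output does not depend on the training order.

> **Algorithm 1: Detection with restarts**
>
> Set $s\leftarrow1$.
>
> For $t=2,3,\dots$: with probability $\varphi_{t-s}(W_s,\dots,W_t)$, using fresh randomness, raise an alarm and set $s\leftarrow t$.

With PERM as the test, this is the basic scheme of Harel et al. (2014). Their first algorithm, as printed, also keeps the last old example at a restart. Their second does not, and we follow that convention.

We call $t-s$ the *age* at time $t$. The period from one restart to the next is a *cycle*.

**Definition 2** (False alarm rates). *An echo is an alarm at age one. Let $N_T$ count the alarms up to time $T$, and let $N'_T$ count those that are not echoes. Put*

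$$\overline\rho=\limsup_{T\to\infty}\frac{\mathbb EN_T}{T},\qquad \underline\rho=\liminf_{T\to\infty}\frac{\mathbb EN_T}{T},\qquad \overline\rho\,'=\limsup_{T\to\infty}\frac{\mathbb EN'_T}{T}.$$

For comparison, suppose that the alarm window is discarded. The cycles are then i.i.d., and a union bound shows that their mean length is at least $\sum_{n\ge0}(1-n\delta)_+\ge1/(2\delta)$. The rate is at most $2\delta$ for every test. For symmetric tests it is at most $\delta$, by the independence recalled in Section B.1. Anything beyond these rates is caused by reuse.

### 2.1. Order-dependent learners

We begin with a bound that needs no assumption on the learner.

**Theorem 3** (False alarms of an arbitrary test). *Every level-$\delta$ test satisfies $\mathbb EN_T\le\sqrt{2\delta}\,T$ for all $T$.*

*Proof.* Let $n_\ell$ count the alarms at age $\ell$ up to time $T$. Cycles are disjoint, so $\sum_\ell \ell n_\ell\le T$. Also, $\mathbb En_\ell\le\sum_{\ell<t\le T}\mathbb E\varphi_\ell(W_{t-\ell},\dots,W_t)\le\delta T$. For any integer $L\ge1$,

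$$\mathbb EN_T\le\frac TL+\sum_{\ell<L}\Big(1-\frac\ell L\Big)\mathbb En_\ell\le T\Big(\frac1L+\frac{\delta(L-1)}2\Big).$$

Take $L=\lceil\sqrt{2/\delta}\rceil$. ∎

A standard learner attains this order. Consider the predictors $x\mapsto\theta x$ with loss $(\theta x-y)^2/4$. Stochastic gradient descent (SGD) starts from $\theta_0=0$, makes one pass over its $k$ training examples with the update

$$\theta_i=\theta_{i-1}-\tfrac1i(\theta_{i-1}x_i-y_i)x_i,$$

and outputs $\theta_k$.

**Theorem 4** (False alarms of SGD). *There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1)$ and $m\ge2$, there is a distribution on the three points $(0,0),(1,1),(1,-1)$ on which PERM with SGD, $\Delta=0$ and any $P\ge1/\delta-1$ satisfies*

$$\underline\rho\ge c\sqrt\delta .$$

*The same holds if the output $\theta_k$ is multiplied by any deterministic factor $\lambda_k\in(0,1]$.*

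The proof is given in the supplementary material. The theorem rules out three remedies:

1. Larger windows do not help, since the bound holds for every $m\ge2$.
2. More permutations do not help, since the bound is uniform in $P$.
3. Stability does not help when $\Delta=0$, the setting used in the experiments of Harel et al. With $\lambda_k=1/k$, the learner has uniform stability $O(1/k)$ in the sense of Bousquet & Elisseeff (2002).

### 2.2. Symmetric learners

At age one, even a symmetric learner knows exactly which examples raised the last alarm. From age two onward, these examples are mixed with at least as many others. The next theorem shows that this dilution already removes the inflation, to first order.

**Theorem 5** (False alarms of a symmetric test). *There is an absolute constant $C$ such that, for every distribution, every window size and every symmetric level-$\delta$ test,*

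$$\overline\rho\,'\le\delta+C\delta^{17/16}\log(e/\delta),\qquad \overline\rho\le2\delta+C\delta^{17/16}\log(e/\delta).$$

No stability is assumed. The theorem applies, for instance, to SGD run on a fresh random ordering of its training set. On the stream of Theorem 4, this change alone reduces the rate from order $\sqrt\delta$ to $O(\delta)$.

The proof, given in the supplementary material, rests on the following observation. A random split places any $j$ given examples in the training set with probability at least $4^{-j}$. A valid symmetric test therefore cannot reject with probability above $4^j\delta$ merely because those examples are present. Hypercontractivity turns this statement about a few examples into a statement about a whole window, provided that the window is at most half of the training set.

## 3. Extremal Tests

The next theorem shows how little the constants above can be improved. Its tests are designed for this purpose.

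**Theorem 6** (Tightness).

*(a) For every $\delta$, the supremum of $\underline\rho$ over distributions, window sizes and level-$\delta$ tests is at least $\sqrt\delta-\delta$.*

*(b) Over symmetric tests, this supremum is at least $2\delta(1-\delta)^2$.*

*(c) For all sufficiently small $\delta$, there are a distribution, values of $m$ and $P$, and a symmetric learner with uniform stability $O(1/k)$ for which PERM with $\Delta=0$ satisfies $\underline\rho\ge1.83\,\delta$.*

The proof is in the supplementary material. At $\delta=0.01$, part (a) and Theorem 3 place the worst-case rate between $0.09$ and $0.142$. Table 1 collects the results.

*Table 1. Worst-case long-run false alarm rate for small $\delta$.*

| | All permutation tests | PERM |
|---|---|---|
| Symmetric | $(2+o(1))\delta$ | between $1.83\,\delta$ and $(2+o(1))\delta$ |
| Unrestricted | between $\sqrt\delta-\delta$ and $\sqrt{2\delta}$ | $\Theta(\sqrt\delta)$, attained by SGD |

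## 4. Discussion

The level of a permutation test does not determine the false alarm rate of a detector that reuses its alarm window. For a symmetric learner, the nominal rate can be recovered asymptotically without discarding any data, by skipping the first test after each restart. For an order-dependent learner, one should either discard the alarm window or randomize the training order.

Several gaps remain. Theorem 5 is sharp as $\delta\to0$, but its error term is too large to be useful at customary levels. The constant in Theorem 4 is also not optimized. We have not determined the leading constant for unrestricted tests, which lies in $[1,\sqrt2]$, or for PERM with symmetric learners, which lies in $[1.83,2]$. We have not analyzed the lookahead scheme of Harel et al. for gradual drift.

---

# Supplementary Material

## A. Proof of Theorem 4

Let $q=c_0\sqrt\delta$, where $c_0\le1/10$ is a small absolute constant. Below, $C$ denotes absolute constants that do not depend on $c_0$.

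Give each of $(1,\pm1)$ probability $q/(2m)$, and call these examples *rare*. The number $r$ of rare examples in a window is binomial with mean $q$. Since $m\ge2$,

$$\mathbb P(r=1)\ge0.9q,\qquad \nu:=\mathbb P(r=2)\ge q^2/5,\qquad \mathbb E[(r+2)^2;\,r\ge3]\le25\,\mathbb E\tbinom r3\le5q^3 .$$

Put $\gamma=1/(2m)$. For a split with $k=\ell m$ training examples, write $\theta=\theta_k$ and $\lambda=\lambda_k$. Call the split *loud* if

$$\sum_{(x,y)\text{ in the test window}}(\lambda\theta x-y)^2\ge(1+\lambda\gamma)^2 .$$

The right side is less than 2. Call a training sequence with $j_0$ rare examples and label sum $d_0$ *regular* if

$$j_0+2\le4q\ell\qquad\text{and}\qquad(|d_0|+2)\log\ell\le2\sqrt q\,\ell .$$

**Lemma 7** (Loud splits raise alarms). *Suppose that the training sequence is regular, the test window has at most two rare examples, and the ordered split is loud. If $c_0$ is small enough, PERM raises an alarm with probability at least $0.9$.*

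*Proof.* Let the pool of $n=(\ell+1)m$ examples contain $j$ rare ones, with label sum $d$. Put $a=j/(\ell+1)$ and $b=d/(\ell+1)$. Regularity gives $a\le4q$ and $b^2\log^2\ell\le4q$.

Permute the pool uniformly. Any $h$ specified positions are all rare with probability at most $(j/n)^h$. Let $V$ count the rare test examples. Unrolling the update gives

$$\theta=\sum_{i\le k}\alpha_iy_i,\qquad \alpha_i=\frac{x_i}{i}\prod_{i<i'\le k}\Big(1-\frac{x_{i'}}{i'}\Big)\in\Big[0,\frac{x_i}i\Big].$$

Let $\theta'=\sum_{m<i\le k}\alpha_iy_i$. A loud split falls into one of three cases:

1. $V\ge2$. This has probability at most $a^2/2$.
2. $V\ge1$ and the first window contains a rare example. This has probability at most $a^2$.
3. $V\ge1$ and $|\theta'|\ge\gamma$. This has probability at most $4m^2\,\mathbb E[V\theta'^2]$.

The third case requires $j\ge2$. Given the rare positions, the product of two distinct rare labels has mean $(d^2-j)/(j(j-1))\le d^2/j^2$. Using $\sum_{i>m}i^{-2}\le1/m$ and $\sum_{m<i\le k}i^{-1}\le\log\ell$, we get

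$$\mathbb E[V\theta'^2]\le m\Big(\frac jn\Big)^2\frac1m+\frac{d^2}{j^2}\,m\Big(\frac jn\Big)^3\log^2\ell=\frac{a^2+ab^2\log^2\ell}{m^2}.$$

A shuffled split is therefore loud with probability at most $152q^2$, which is at most $\delta/20$ for small $c_0$.

If there is no alarm, at least $\lfloor\delta(P+1)\rfloor\ge\delta(P+1)/2$ shuffled splits are loud. By Markov's inequality, this has probability at most $0.1$. ∎

Classify each time $t$ by the training sequence held just before $W_t$ arrives. A regular time is *armed* if $|\theta|\ge\gamma$, and *weak* otherwise. We bound the expected number of times of each kind up to $T$.

**Armed times.** A test window whose only rare example has label opposite in sign to $\theta$ gives a loud split. The conditional alarm probability is thus at least $0.9\cdot0.45q\ge q/3$. Hence

$$\mathbb E\,\#\text{armed}\le(3/q)\,\mathbb EN_T.\tag{1}$$

**Irregular times.** Consider a cycle whose first window has $r$ rare examples. Its start is a stopping time, so the later windows are fresh. For $\ell\ge(r+2)^2/q$, we have $r+2\le q\ell$ and $(r+2)\log\ell\le\sqrt q\,\ell$.

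Irregularity at such an age requires $j'>3q\ell$ or $|d'|\log\ell>\sqrt q\,\ell$, where $j'$ and $d'$ are the rare count and label sum of the $\ell-1$ fresh windows. The first event has probability at most $e^{-q\ell}$, by Chernoff's bound. The second has probability at most $4\ell^{-2}\log^4\ell$, since $\mathbb Ed'^4\le4(q\ell)^2$.

The cycle therefore has at most $C(r+2)^2/q$ irregular times in expectation. Summing separately over starts with $r\le2$ and with $r\ge3$ gives

$$\mathbb E\,\#\text{irregular}\le(C/q)(1+\mathbb EN_T)+Cq^2T.\tag{2}$$

**Weak times.** At a regular time, a test window with exactly two rare examples gives a loud split unless both labels have the sign of $\theta$. The conditional alarm probability is thus at least $0.9\cdot\frac34\nu\ge\frac23\nu$. Consequently, from any stopping time onward, the current cycle has at most $3/(2\nu)$ regular times in expectation.

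Call a window *good* if it has one or two rare examples and their labels agree. We claim that a cycle starting from a good window contains a weak time with probability at most $Cq$.

Such a cycle has mean length at most $C/q+3/(2\nu)\le C/q^2$. Its length therefore exceeds $H=\lceil q^{-3}\rceil$ with probability at most $Cq$. Its first window gives $|\theta_m|\ge1/m$, and update $i$ moves $\theta$ by at most $2x_i/i$. The sum $\Sigma=\sum_{m<i\le mH}x_i/i$ has variance at most $q/m^2$. Its mean is at most $(q/m)\log H\le1/(8m)$ for small $c_0$. By Chebyshev's inequality, $\Sigma\le1/(4m)$ with probability at least $1-64q$. On this event $|\theta|\ge\gamma$ up to age $H$, which proves the claim.

A window with no rare example has loss zero and cannot raise an alarm. Apart from the first cycle, a start that is not good therefore has either two rare examples with opposite labels or at least three rare examples. A window has one of these forms with probability at most $\nu/2+q^3$. Hence

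$$\mathbb E\,\#\text{weak}\le\frac3{2\nu}\Big(1+(\nu/2+q^3)T+Cq(1+\mathbb EN_T)\Big).\tag{3}$$

Adding (1)–(3) gives

$$T-1\le\big(\tfrac34+Cq\big)T+(C/q)\,\mathbb EN_T+C/q^2 .$$

Choose $c_0$ so that $Cq\le1/8$, and let $T\to\infty$. Then $\underline\rho\ge q/(8C)$. ∎

## B. Proof of Theorem 5

### B.1. A cycle with an unselected start

Let $\bar\varphi_\ell\le\delta$ be the permutation average of $\varphi_\ell$, and define

$$\varphi_\ell^*=\varphi_\ell+(1-\varphi_\ell)\frac{\delta-\bar\varphi_\ell}{1-\bar\varphi_\ell}.$$

This test is symmetric, dominates $\varphi_\ell$, and has permutation average exactly $\delta$. With independent uniform variables $\xi_\ell$ on $[0,1]$, put

$$I_\ell=\mathbf 1\{\xi_\ell\le\varphi_\ell^*(W_1,\dots,W_{\ell+1})\},\qquad R_\ell=\min\{j\ge1:I_{\ell+j-1}=1\}.$$

Let $\tau$ be the first $\ell$ with $\xi_\ell\le\varphi_\ell(W_1,\dots,W_{\ell+1})$. This is the cycle length under the original test. If $\tau>1$, then $\tau\ge R_2$.

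Let $\mathcal G_\ell$ consist of the events that are determined by the stream and $\xi_\ell,\xi_{\ell+1},\dots$, and are invariant under permuting the first $\ell m$ examples. These $\sigma$-fields decrease. By symmetry, $I_\ell$ is $\mathcal G_\ell$-measurable, and $\mathbb E[I_\ell\mid\mathcal G_{\ell+1}]=\delta$. Thus the $I_\ell$ are i.i.d., and $R_\ell$ is geometric with mean $1/\delta$.

Iterating $R_\ell=1+(1-I_\ell)R_{\ell+1}$ gives the following identity, with convergence in $L^1$:

$$\delta R_2=1-\delta\sum_{\ell\ge2}(1-\delta)^{\ell-2}(I_\ell-\delta)R_{\ell+1}.\tag{4}$$

### B.2. Hypercontractivity

For functions of $k$ i.i.d. variables, let $E_i$ integrate out coordinate $i$, and let $D_i=\mathrm{Id}-E_i$. Write $E_J$ and $D_J$ for the products over $i\in J$. The orthogonal Hoeffding decomposition is $f=\sum_df^{=d}$, where $f^{=d}=\sum_{|J|=d}D_JE_{J^c}f$.

If $f$ is symmetric, the terms of $f^{=d}$ have equal norms. Hence, for $j\le k$,

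$$\big\|\mathbb E[f^{=d}\mid z_1,\dots,z_j]\big\|_2^2=\frac{\binom jd}{\binom kd}\|f^{=d}\|_2^2\le\Big(\frac jk\Big)^d\|f^{=d}\|_2^2 .\tag{5}$$

Let $Q_i=E_i+D_i/2$ and $Q=\prod_iQ_i$, so that $Qf=\sum_d2^{-d}f^{=d}$.

**Lemma 8** (after Keevash et al., 2024). *If $0\le f\le1$ and $\mathbb E[f\mid z_J]\le4^{|J|}\delta$ for every $J$, then $\langle f,Qf\rangle\le\delta^{1/8}\,\mathbb Ef$.*

*Proof.* Let $\mu$ be a vector and $X$ a bounded centered random vector in a Hilbert space. Square the identity $\|\mu+X/2\|^2=\|\mu\|^2+(\langle\mu,X\rangle+\|X\|^2/4)$, and apply $(a+b)^2\le\frac32a^2+3b^2$ to the term in parentheses. This gives

$$\mathbb E\|\mu+X/2\|^4\le\big(\mathbb E\|\mu+X\|^2\big)^2+\tfrac3{16}\mathbb E\|X\|^4.\tag{6}$$

Write $|v|_J^2=\mathbb E[v^2\mid z_J]$. We claim that every bounded $h$ satisfies

$$\mathbb E(Qh)^4\le\sum_J(3/16)^{|J|}\,\mathbb E|D_Jh|_J^4.\tag{7}$$

The case $k=0$ is trivial. For the induction step, fix $z_k$ and apply (7) to $Q_kh$ in the first $k-1$ coordinates. Then, for each $J\subseteq[k-1]$ and fixed $z_J$, integrate over $z_k$ using (6). Here the Hilbert space is $L^2$ of the coordinates in $[k-1]\setminus J$, with $\mu=E_kD_Jh$ and $X=D_kD_Jh$. The two terms of (6) become the terms indexed by $J$ and $J\cup\{k\}$.

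Now take $h=Qf$. For $K\subseteq J$, we have $|E_{J\setminus K}f|_J^2\le\mathbb E[f\mid z_K]\le4^{|K|}\delta$. Expanding $D_J$ and using the triangle inequality gives $|D_Jf|_J\le3^{|J|}\sqrt\delta$. The same bound holds for $D_Jh=2^{-|J|}\prod_{i\notin J}Q_i\,D_Jf$, because each $Q_i$ is a contraction. Hence (7) yields

$$\mathbb E(Q^2f)^4\le\delta\sum_J(27/16)^{|J|}\|D_Jh\|_2^2=\delta\sum_d(43/64)^d\|f^{=d}\|_2^2\le\delta\,\mathbb Ef .$$

By Hölder's inequality, $\|Qf\|_2^2=\langle f,Q^2f\rangle\le\delta^{1/4}\mathbb Ef$. The Cauchy–Schwarz inequality completes the proof. ∎

### B.3. The influence of a selected window

The function $g$ below will be the probability that a given window starts a cycle.

**Lemma 9** (Dilution). *Let $g:\mathcal Z^m\to[0,1]$ have mean $r$. Let $\ell\ge2$, and let $\Pi$ be the indicator of an event in $\mathcal G_{\ell+1}$ of probability $\omega$. Then*

$$\mathbb E[g(W_1)(I_\ell-\delta)\Pi]\le\frac7\ell\,\delta^{1/16}\sqrt{r\delta\omega}.$$

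*Proof.* Assume $r>0$. Put $k=\ell m$, $n=k+m$ and $F=(I_\ell-\delta)\Pi$. Then $\mathbb E[F\mid\mathcal G_{\ell+1}]=0$, so the constant part of $g$ contributes nothing. Since $F$ is symmetric in the first $k$ examples, we may also assume that $g$ is symmetric.

*Degree one.* Write $X_j=g^{=1}(W_j)=\sum_{z\in W_j}u(z)$, where $u(z)=\mathbb E[g\mid z_1=z]-r$. We have $\mathbb Eu=0$, $u\ge-r$ and $\mathbb EX_j^2=m\,\mathbb Eu^2\le r$.

The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{-X_j/\sqrt r}\le e$. Since $x_+^4\le(4/e)^4e^x$, it follows that $\|(-X_j)_+\|_4\le2\sqrt r$.

The sum $X_1+\dots+X_{\ell+1}$ is $\mathcal G_{\ell+1}$-measurable, so it is orthogonal to $F$. By symmetry and Hölder's inequality,

$$\ell\,\mathbb E[X_1F]=-\mathbb E[X_{\ell+1}F]\le2\sqrt r\,(\delta\omega)^{3/4}+\delta\sqrt{r\omega}\le3\delta^{1/4}\sqrt{r\delta\omega}.\tag{8}$$

*Higher degrees.* Write $\mathbb E[F\mid z_1,\dots,z_k]=f-f'$, where

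$$f=\mathbb E[I_\ell\Pi\mid z_1,\dots,z_k],\qquad f'=\delta\,\mathbb E[\Pi\mid z_1,\dots,z_k].$$

Both functions are symmetric, take values in $[0,1]$, and have mean $\delta\omega$. Since $f'\le\delta$, it satisfies the hypothesis of Lemma 8. We show that $f$ does too.

Fix $j\le k$ example values, add $n-j$ independent examples, and permute all $n$ uniformly. The expected value of $\varphi_\ell^*$ is $\delta$. The fixed values all land in the training set with probability $\binom kj/\binom nj$. Given this event, symmetry shows that the expected value of $\varphi_\ell^*$ is its mean with any $j$ training coordinates set to those values. Therefore, for $|J|=j$,

$$\mathbb E[f\mid z_J]\le\mathbb E[\varphi_\ell^*\mid z_J]\le\delta\prod_{i=0}^{j-1}\frac{n-i}{k-i}\le\delta\binom nk^{j/k}\le4^j\delta .$$

The third inequality holds because the factors increase with $i$. The last holds because $n\le2k$.

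For $d\ge2$ and $\ell\ge2$, we have $\ell^{-d}\le(2/\ell)^22^{-d}$. By (5) and Lemma 8,

$$\big|\mathbb E[g^{\ge2}(W_1)f]\big|\le\sqrt r\Big(\sum_{d\ge2}\ell^{-d}\|f^{=d}\|_2^2\Big)^{1/2}\le\frac2\ell\sqrt{r\langle f,Qf\rangle}\le\frac2\ell\,\delta^{1/16}\sqrt{r\delta\omega}.$$

The same bound holds for $f'$. Adding both to the bound on $\mathbb E[X_1F]$ from (8) proves the lemma. ∎

Multiply (4) by $g(W_1)$, expand $R_{\ell+1}=\sum_{j\ge0}\mathbf 1\{R_{\ell+1}>j\}$, and apply Lemma 9 to each term. Since

$$\delta\sum_{j\ge0}(1-\delta)^{j/2}\le2\qquad\text{and}\qquad\sum_{\ell\ge2}\frac{(1-\delta)^{\ell-2}}\ell\le\log(e/\delta),$$

we obtain

$$\delta\,\mathbb E[g(W_1)R_2]\ge r-\varepsilon\sqrt{r\delta},\qquad\varepsilon=14\,\delta^{1/16}\log(e/\delta).\tag{9}$$

We must also account for the cycles that end in an echo. Let $r_1=\mathbb E[g(W_1);\tau=1]$ and $\psi=\mathbb E[g(W_1)\mathbf 1\{\tau=1\}\mid\mathcal G_2]$. The variable $\psi$ is the permutation average of $g\varphi_1$. It depends only on $(W_1,W_2)$, lies in $[0,\delta]$, and has mean $r_1$.

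For any integer $L\ge2$, we have $R_2\le L+R_L$. The variable $R_L$ is symmetric in the first $Lm$ examples and has variance at most $\delta^{-2}$. By (5), $\operatorname{Var}(\mathbb E[R_L\mid W_1,W_2])\le2/(L\delta^2)$. Hence $\operatorname{Cov}(\psi,R_L)\le\sqrt{2/L}$. Taking $L=\lceil\delta^{-2/3}\rceil$ gives

$$\delta\,\mathbb E[g(W_1)R_2;\tau=1]=\delta\,\mathbb E[\psi R_2]\le r_1+L\delta^2+\delta\sqrt{2/L}\le r_1+4\delta^{4/3}.\tag{10}$$

### B.4. Summing over restarts

Let $B_s$ indicate that Algorithm 1 starts a cycle at window $s$, with $B_1=1$. Define

$$g(w)=\frac1T\sum_{s\le T}\mathbb E[B_s\mid W_s=w].$$

Then $0\le g\le1$ and $r=(1+\mathbb EN_T)/T$.

Given $W_s$, the length of a cycle started at $s$ is independent of $B_s$, because it depends only on later windows and later randomness. In particular, $Tr_1$ is the expected number of echoes up to time $T+1$. Hence $r-r_1\ge\mathbb EN'_T/T$.

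Truncate the cycle lengths at $M=\lceil\sqrt T\rceil$. The cycles that start by time $T$ have total truncated length at most $T+M$. Therefore

$$\mathbb E[g(W_1)\min(\tau,M)]\le1+M/T .$$

Moreover, $\min(\tau,M)\ge R_2\mathbf 1\{\tau>1\}-(R_2-M)_+$, and $\mathbb E(R_2-M)_+=(1-\delta)^M/\delta$. Combining these facts with (9) and (10) gives

$$r-r_1\le\delta+4\delta^{4/3}+\varepsilon\sqrt{r\delta}+\delta M/T+(1-\delta)^M.\tag{11}$$

The last two terms vanish as $T\to\infty$. Since $r_1\le\delta$ and $\varepsilon$ is bounded by an absolute constant, (11) first gives $\overline\rho=O(\delta)$. Substituting this back gives $\overline\rho\,'\le\delta+O(\varepsilon\delta)$ and $\overline\rho\le2\delta+O(\varepsilon\delta)$. ∎

## C. Proof of Theorem 6

### C.1. Parts (a) and (b)

Let the examples be uniform on $[0,1)$, and let the *hash* $H(W)$ be the sum of a window modulo 1. Given an event $A_\ell$ concerning $\ell+1$ windows, let $U_\ell$ be the fraction of permutations of the examples under which it holds. The test $\varphi_\ell=\mathbf 1_{A_\ell}\mathbf 1\{U_\ell\le\delta\}$ has level $\delta$.

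Our events will have probability at most some $\delta'<\delta$. For $\ell\ge2$, they depend only on the hashes of the first and last windows. Two independent permutations produce four such windows. Their hashes are independent whenever each contains an example lying in none of the others. This fails with probability at most $4(2/(\ell+1))^m$, which therefore bounds $\operatorname{Var}U_\ell$. The event $A_1$ depends only on the first hash, and the same argument gives $\operatorname{Var}U_1\le\binom{2m}m^{-1}$.

By Chebyshev's inequality, $\eta_m:=\sum_\ell\mathbb P(U_\ell>\delta)$ is finite for $m\ge2$ and tends to zero as $m\to\infty$. At any fixed time, outside an event of probability $\eta_m$, an alarm occurs exactly when the event for the current age holds.

*Part (a).* Choose $0<b<\sqrt\delta$ and $0<\beta<\min(b,\delta-b^2)$. Let $A_1=\varnothing$, and for $\ell\ge2$ let

$$A_\ell=\{H(\text{first})<b,\ H(\text{last})<b\}\cup\{H(\text{last})<\beta\}.$$

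By the Borel–Cantelli lemmas, a first alarm occurs almost surely. Every later cycle starts from a window with hash below $b$. From then on, $H(W_{t-1})\ge b>H(W_t)$ implies that the age at time $t$ is at least two and that its event holds. Thus $\underline\rho\ge b(1-b)-\eta_m$. Let $m\to\infty$ and then $b\uparrow\sqrt\delta$.

*Part (b).* Choose $0<b<\delta$. Let $A_1=\{H(\text{first})<b\}$, and let $A_\ell=\{H(\text{last})<b\}$ for $\ell\ge2$. This test is symmetric.

Suppose that $H(W_{t-2})\ge b$, $H(W_{t-1})\ge b$ and $H(W_t)<b$. There is then no alarm at time $t-1$. Outside an event of probability $2\eta_m$, there is an alarm at time $t$ and an echo at time $t+1$. Thus $\underline\rho\ge2b(1-b)^2-4\eta_m$. Let $m\to\infty$ and then $b\uparrow\delta$. ∎

### C.2. Part (c)

Let $x$ be uniform on $\{-1,1\}$, let $y=0$, and use the absolute loss. On $k$ training inputs with sum $\sigma$, the learner outputs

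$$h(x)=\frac12-\frac{\sigma^2}{6k^3}\quad\text{if }k\le m,\qquad h(x)=\frac12+\frac{\sigma^2/m+2\sigma x}{6k^3}\quad\text{if }k>m .$$

It is symmetric, and $|h-\frac12|\le1/(2k)$ gives the stated stability.

Let $\sigma'$ be the sum of the test inputs. At ages of at least two, the test loss is an increasing function of $\sigma^2+2\sigma\sigma'=(\sigma+\sigma')^2-\sigma'^2$. Shuffling preserves $\sigma+\sigma'$, so PERM rejects for small $|\sigma'|$. At age one, it rejects for small $|\sigma|$.

Put $X_t=m^{-1/2}\sum_{x\in W_t}x$, and let $\bar X$ be the average of these variables over a pool of $\ell+1$ windows. At any fixed time, a fourth-moment bound shows that $|\bar X|\le m^{1/4}$ for all ages simultaneously, except with probability at most $2/m$.

Given the pool, the normalized sum of a shuffled window has mean $\bar X$ and variance $(1-\bar X^2/m)\,\ell m/((\ell+1)m-1)$. It is an affine function of a hypergeometric variable. Every hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1983). By the Berry–Esseen theorem, the distribution function of this sum is within $o(1)$ of that of $\mathcal N(\bar X,\ell/(\ell+1))$ as $m\to\infty$, uniformly in $\ell$ and in $|\bar X|\le m^{1/4}$.

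Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix a small $\eta>0$, and choose $L\ge2$ with $(1-3\eta)\sqrt{1+1/L}\le1-2\eta$. Define $b$ by $2b\phi(0)=(1-3\eta)\delta$.

Let $v$ be the fraction of all shuffles whose loss is at least the ordered loss. If $v\le(1-\eta)\delta$, the alarm probability tends to one as $P\to\infty$, uniformly in $v$. In what follows, $o(1)$ refers to $m,P\to\infty$ with $\eta$ and $\delta$ fixed.

If the age at time $t$ is at least $L$ and $|X_t|\le b$, then $v\le(1-2\eta)\delta+o(1)$. An alarm therefore occurs with probability $1-o(1)$. At the next test, writing $Y=X_{t+1}$, the normal approximation gives

$$v\le2\sqrt2\,\phi(0)\,|X_t|\,e^{-(|Y|-3b)_+^2/4}+o(1).$$

So an echo follows with probability $1-o(1)$ if, in addition, $|X_t|\le b\,e^{(|Y|-3b)_+^2/4}/\sqrt2$.

The pair $(X_t,X_{t+1})$ is independent of the age at time $t$, and converges in law to two independent standard normal variables. By Theorem 3, the expected long-run fraction of times with age below $L$ is at most $L\sqrt{2\delta}$. Hence, with $Y$ now standard normal,

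$$\underline\rho\ge(1-L\sqrt{2\delta})\cdot2b\phi(b)\,(1+\kappa_b)-o(1),\qquad \kappa_b=\mathbb E\min\big\{1,\ e^{(|Y|-3b)_+^2/4}/\sqrt2\big\}.$$

As $\delta\to0$, the main term divided by $\delta$ tends to $(1-3\eta)(1+\kappa_0)$. The constant $\kappa_0$ is the overlap of the $\mathcal N(0,1)$ and $\mathcal N(0,2)$ densities:

$$\kappa_0=1-2\big(\Phi(\sqrt{2\log2})-\Phi(\sqrt{\log2})\big)>0.833 .$$

Choosing first $\eta$ small, then $\delta$ small, and finally $m$ and $P$ large gives $\underline\rho\ge1.83\,\delta$. ∎
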